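# Limits to Axiomatizing the Laws of Formulas as Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apt and Bezem gave a mechanism that executes first-order formulas as programs, and asked for a complete axiomatization of the equivalence it induces. We settle this question for schematic laws, that is, equivalences that hold whatever formulas are put for their letters.

With the liberal negation that they proposed in order to avoid errors, the laws of the propositional connectives alone are not recursively enumerable, over any interpretation of a language with a constant. If two elements are named by closed terms, these laws also do not follow by equational reasoning from the laws with boundedly many letters. With their original, strict negation, the propositional laws are decidable, and we describe them by finitely many equations and an eight-valued truth table. This does not extend to quantifiers: over arithmetic, the strict laws with three quantified variables are not recursively enumerable.

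## 1 Introduction

### 1.1 Formulas as Programs and Program Transformation

In the approach of Apt and Bezem (1999) a formula is run in search of a satisfying valuation. Conjunction is sequential composition, disjunction is choice, and an equation is either a test or an assignment. Every computation terminates, but a branch ends in an error if it needs a value that is not yet available.

Because of these errors, a logically correct transformation can spoil a program. Even conjunction is not commutative. One would like to know which transformations are safe, and Section 3 of their paper closes by asking for a complete axiomatization of the operational equivalence.

Over a computable interpretation, two given formulas can be compared by running them. We therefore read the question as one about *laws*, such as the commutativity laws and De Morgan's law that lead up to it.

The paper offers two rules for negation. The *strict* rule of its Section 2 reports an error unless all free variables of the negated formula have values. The *liberal* rule of its Appendix relaxes this requirement and remains sound. The question concerns both rules. It is posed for the strict one, but the counterexample to De Morgan's law just before it needs the liberal one: under the strict rule, $\neg(x=0\wedge x=1)$ and $\neg(x=0)\vee\neg(x=1)$ both produce only errors.

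### 1.2 What Can Be Axiomatized

Our results are as follows. We assume throughout that the language has a constant.

| | propositional schemata | schemata with quantifiers |
|---|---|---|
| strict negation | decidable, with explicit axioms (Theorem 3) | not r.e., if closed terms name infinitely many elements (Theorem 4) |
| liberal negation | not r.e. (Theorem 1) | not r.e. (Theorem 1) |

The main result is the lower left entry. The schemata there contain no quantifiers, iteration or recursion, and no arithmetic is needed. Yet no effective proof system derives exactly their laws. Theorem 2 adds that, once two elements are named, even a non-effective equational basis needs unboundedly many letters. We know of no earlier answer to the question for either rule.

### 1.3 An Example

To see where the power of liberal negation comes from, take

$$\phi:\ (x=0\wedge y=0)\vee(x=1\wedge y=1),\qquad \psi:\ y=0\vee y=1 .$$

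The formula $\neg(\phi\wedge\neg\psi)$ succeeds, because after each answer of $\phi$ the formula $\psi$ succeeds without assigning anything. Moreover, $\psi$ runs by itself without errors.

For arbitrary $\phi$ and $\psi$ these two facts imply that *every* answer of $\phi$ includes *some* answer of $\psi$. So a propositional schema can make a $\forall\exists$ statement about answers. By chaining such statements we produce a sequence of answers, which must repeat because there are only finitely many. Two such sequences give the coordinates of a torus.

### 1.4 Plan of the Paper

Section 2 recalls the mechanism and defines its laws. Section 3 deals with liberal negation and Section 4 with strict negation. In Section 5 we compare the results with earlier work and give the sources of the techniques. Section 6 lists open questions. The longer proofs are in the Appendix.

## 2 The Mechanism and Its Laws

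Fix a first-order language with equality and a constant $\mathsf c$, and an interpretation for it. A *valuation* is a finite map from variables to domain elements, and $\varepsilon$ is the empty one. Two valuations are *compatible* if their union is a valuation. An expression is *$\alpha$-closed* if $\alpha$ is defined on its free variables.

Of a computation tree we need only the labels of its success and error leaves. Apt and Bezem allow the values of bound variables to be either kept or deleted. We delete them, so that answers do not depend on the names of fresh variables.

**Definition 1 (outcomes).** The finite set $[\phi]\alpha$ consists of valuations and possibly *error*.

1. $[\Box]\alpha=\{\alpha\}$, where $\Box$ is the empty conjunction.
2. An $\alpha$-closed atom yields $\{\alpha\}$ if it is true and $\emptyset$ if it is false. An equation between a variable without a value and an $\alpha$-closed term yields the corresponding extension of $\alpha$. Any other atom yields $\{error\}$.
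3. $[\phi\vee\psi]\alpha=[\phi]\alpha\cup[\psi]\alpha$.
4. $[\phi\wedge\psi]\alpha=\bigcup_{\beta\in[\phi]\alpha}[\psi]\beta$, where $[\psi]error=\{error\}$.
5. For $[\exists x\,\phi]\alpha$, rename $x$ apart from $\alpha$ and delete it from the valuations in $[\phi]\alpha$.
6. Under the *liberal* rule, $[\neg\phi]\alpha$ is $\{\alpha\}$ if $[\phi]\alpha=\emptyset$, is $\emptyset$ if $\alpha\in[\phi]\alpha$, and is $\{error\}$ otherwise. The *strict* rule is the same if $\phi$ is $\alpha$-closed, and yields $\{error\}$ if it is not. ⊠

Under either rule $\phi\to\psi$ has the outcomes of $\neg\phi\vee(\neg\neg\phi\wedge\psi)$, so we treat it as an abbreviation.

The valuations in $[\phi]\alpha$ are the *answers* of $\phi$ at $\alpha$. We say that $\phi$ *holds* at $\alpha$ if $\alpha\in[\phi]\alpha$, *errs* if $error\in[\phi]\alpha$, and *fails* if $[\phi]\alpha=\emptyset$.

An answer extends $\alpha$ only on free variables of $\phi$, and the values of other variables are carried along without effect. We refer to this as *locality*. A conjunction holds iff both conjuncts hold, and a disjunction holds iff some disjunct holds.

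**Lemma 1 (persistence).** *Under either rule, let $\alpha\subseteq\gamma$.*

*(i) If an answer $\beta$ of $\phi$ at $\alpha$ is compatible with $\gamma$, then $\beta\cup\gamma\in[\phi]\gamma$.*

*(ii) If $\phi$ does not err at $\alpha$, then every element of $[\phi]\gamma$ arises in this way.*

**Proof.** By induction on $\phi$. An atom that is an assignment at $\alpha$ is, at $\gamma$, either the same assignment or the test for compatibility. The other atoms, $\Box$ and disjunction are immediate. For $\exists x$, take $x$ fresh for $\gamma$.

For a conjunction, apply the hypothesis to the first conjunct at $\alpha\subseteq\gamma$. Then apply it to the second conjunct at $\delta\subseteq\delta\cup\gamma$, for each intermediate answer $\delta$ compatible with $\gamma$. An incompatible $\delta$ has only incompatible extensions.

If $\neg\psi$ does not err at $\alpha$, then $\psi$ holds or fails there. By the hypothesis it does the same at $\gamma$, and closedness is preserved. ⊠

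We shall often use two consequences.

- **(P1)** A formula holds at every extension of each of its answers. Holding, failing and not erring are preserved by extensions.
- **(P2)** If $\phi$ does not err at $\alpha$ and holds at $\gamma\supseteq\alpha$, then $\gamma$ includes an answer of $\phi$ at $\alpha$.

**Definition 2 (laws).** Two formulas are *equivalent* if they have the same answers at $\varepsilon$, and both or neither fail there. This is the relation of Apt and Bezem.

A *schema* is built from letters and $\Box$ by $\wedge,\vee,\neg$ and $\exists$. It is *propositional* if it has no quantifiers. An *instance* replaces the letters by arbitrary formulas, whose variables may be captured by the quantifiers of the schema. We call $s\sim t$ a (strict or liberal) *law* if the two sides are equivalent in every instance. ⊠

We write $st$ for $s\wedge t$ and $s+t$ for $s\vee t$. Further,

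$$\mathbf 1=\Box,\qquad \mathbf 0=\neg\mathbf 1,\qquad !s=\neg\neg s,\qquad (s\Rightarrow t)=\neg(s\,\neg t).$$

Empty products are $\mathbf 1$ and empty sums are $\mathbf 0$. When an instance is fixed, we use the same symbol for a schema and its instance.

## 3 Liberal Negation

Under the liberal rule, $!s$ holds iff $s$ holds. The schema $s\Rightarrow t$ holds iff $s$ does not err and $t$ holds at each answer of $s$.

Both theorems of this section use laws of one shape:

$$G\,(MW+W)\ \sim\ G\,M\,W. \tag{1}$$

**Lemma 2.** *Let $G$ be a product of negations. Suppose that in every instance in which $G$ holds at $\varepsilon$, the formula $W$ does not err at $\varepsilon$, and each of its answers there includes an answer of $M$ at $\varepsilon$. Then the two sides of (1) have the same outcomes at $\varepsilon$ in every instance.*

**Proof.** If $G$ does not hold at $\varepsilon$, it has no answer, and both sides yield $[G]\varepsilon$. Otherwise let $\tau\in[W]\varepsilon$ include $\gamma\in[M]\varepsilon$. By Lemma 1(i), $\tau\in[W]\gamma$. Hence $[W]\varepsilon\subseteq[MW]\varepsilon$. ⊠

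### 3.1 No Effective Axiomatization

A *tile system* is a finite non-empty set $D$ with two relations $H,V\subseteq D\times D$. A *periodic tiling* is a map $f:\mathbb Z_m\times\mathbb Z_m\to D$, for some $m\ge1$, such that for all $k,l$

$$(f(k,l),f(k+1,l))\in H,\qquad (f(k,l),f(k,l+1))\in V .$$

The set of tile systems that have a periodic tiling is $\Sigma^0_1$-complete (Gurevich and Koryakov 1972; see also Börger, Grädel and Gurevich 1997).

**Theorem 1 (Non-axiomatizability).** *Over every interpretation of a language with a constant, the set of liberal propositional laws is $\Pi^0_1$-hard, and hence not recursively enumerable. This remains true for schemata with negations nested at most two deep, and also when letters range only over quantifier-free formulas.*

**Proof.** See Appendix, Subsection 7.1. ⊠

Over a computable interpretation the counterexamples can be enumerated, so the set is then $\Pi^0_1$-complete.

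The Appendix of Apt and Bezem compares logically equivalent schemata by asking which is more often *determined*, that is, has an answer or fails. No effective calculus settles all comparisons of this kind.

**Corollary 1.** *Consider the pairs of classically equivalent propositional schemata $s,t$ such that, under the liberal rule, $t$ is determined at $\varepsilon$ in every instance in which $s$ is. This set is not recursively enumerable.*

**Proof.** See Appendix, Subsection 7.1. ⊠

### 3.2 No Basis with Boundedly Many Letters

Equational reasoning needs some care, because equivalence is not a congruence. For example, $\mathbf 1+\neg a\sim\mathbf 1$ is a law, while $(\mathbf 1+\neg a)\mathbf 0\sim\mathbf 1\,\mathbf 0$ is not.

**Definition 3 (derivation).** A law $s\sim t$ is *strong* if $s\mathbf 0\sim t\mathbf 0$ is a law as well. An occurrence of a subschema is *exposed* if it lies in the left operand of a conjunction, with no negation in between.

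A *derivation* from a set of laws is a finite sequence of propositional schemata. Each step replaces a substitution instance of one side of one of the laws by the corresponding instance of the other side. At exposed occurrences only strong laws may be used. ⊠

Every law that is valid in all contexts is strong, so this covers ordinary equational reasoning.

**Theorem 2 (Unbounded Bases).** *Suppose that two closed terms have different values. For every $k\ge 1$ there is a liberal propositional law that has no derivation from the set of all liberal propositional laws with at most $k$ letters.*

**Proof.** See Appendix, Subsection 7.2. ⊠

## 4 Strict Negation

### 4.1 The Propositional Connectives

Put $\mathsf Cs=\neg(\mathbf 0\,s)$ and $\mathsf Ns=\neg(s\,\mathbf 0)$. Under the strict rule $\mathsf Cs$ holds iff $s$ is closed, and $\mathsf Ns$ holds iff $s$ is closed and does not err. Unary operators bind more strongly than products. We treat answers and failure separately.

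**Definition 4 (answer calculus).** The rules say that $=$ is an equivalence relation compatible with sum and product. There is no replacement under negation. We write $s\le t$ for $s+t=t$. The axiom schemes are these.

- **(A1)** Sum is associative, commutative and idempotent, with unit $\mathbf 0$. Product is associative, has unit $\mathbf 1$ and zero $\mathbf 0$, and distributes over sum on both sides.
- **(A2)** $st\le sts$ and $s\,\neg s=\mathbf 0$.
- **(A3)** $\neg s\le\mathsf Ns\le\mathsf Cs\le\mathbf 1$, $\ \mathsf Cs\;s\le\mathsf Cs$, and $\mathsf Ns=\neg s+\mathsf Ns\;s$.
- **(A4)** $\mathsf Cs\;t\,u=\mathsf Cs\;u\,t$ for $u\in\{s,\mathsf Cs,\mathsf Ns,\neg s\}$.
- **(A5)** $\mathsf C\mathbf 1=\mathsf N\mathbf 1=\mathbf 1$, and each operator below, applied to the head of a column, equals the entry shown. ⊠

| | $s+t$ | $st$ | $\neg s$ |
|---|---|---|---|
| $\mathsf C$ | $\mathsf Cs\;\mathsf Ct$ | $\mathsf Cs\;\mathsf Ct$ | $\mathsf Cs$ |
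| $\mathsf N$ | $\mathsf Ns\;\mathsf Nt$ | $\neg s\;\mathsf Ct+\mathsf Ns\;\mathsf Nt$ | $\neg s+\mathsf Cs\;s$ |
| $\neg$ | $\neg s\;\neg t$ | $\neg s\;\mathsf Ct+\mathsf Ns\;\neg t$ | $\mathsf Cs\;s$ |

**Definition 5 (failure table).** The truth values are triples of bits $(c,h,e)$, read as "closed, holds, errs". The value of $\mathbf 1$ is $(1,1,0)$, and

$$\begin{aligned}
(c,h,e)+(c',h',e')&=(cc',\ h\vee h',\ e\vee e'),\\
(c,h,e)\,(c',h',e')&=(cc',\ hh',\ e\vee he'),\\
\neg(c,h,e)&=(c,\ c\bar h\bar e,\ \bar c\vee\bar he).
\end{aligned}$$

A schema *vanishes* under an assignment of triples to its letters if its value has $h=e=0$. ⊠

**Theorem 3 (Soundness and Completeness).** *For propositional $s$ and $t$, the pair $s\sim t$ is a strict law iff*

*(i) $s=t$ is provable in the answer calculus, and*

*(ii) $s$ and $t$ vanish under the same assignments.*

*The set of these laws is decidable, and is the same for all interpretations of languages with a constant.*

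**Proof.** See Appendix, Subsection 7.3. ⊠

### 4.2 Quantifiers

**Theorem 4 (Quantified Laws).** *Suppose that closed terms name infinitely many elements, as in arithmetic. Then the set of strict laws whose schemata quantify over at most three variables is $\Pi^0_1$-hard, and hence not recursively enumerable.*

**Proof.** See Appendix, Subsection 7.4. ⊠

## 5 Relation to Other Work

### 5.1 Relation to Denotational Semantics

Definition 1 follows the presentation of Apt (2000), who adopts the liberal rule and traces it to Clark (1978). That semantics also lets variables take non-ground terms as values. Our theorems concern valuations, as in the original mechanism.

### 5.2 Relation to Dynamic and Sequential Logics

Hollenberg (1997) gave a finite equational axiomatization of composition and dynamic negation on arbitrary relations. Visser (1997) showed that the relations of Dynamic Predicate Logic obey the same laws as arbitrary relations. Sequential connectives with an undefined value also have finite axiomatizations; see Guzmán and Squier (1990).

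These precedents suggest a positive answer for formulas as programs, and Theorem 3 gives one. Theorem 1 rests on two properties that arbitrary relations lack: (P2) and the finiteness of the set of answers.

### 5.3 Relation to Undecidable Propositional Logics

Reduction from periodic tiling is an established method. Goldblatt and Jackson (2011) apply it to finite models of a propositional dynamic logic with iteration.

The results closest to Theorem 1 concern logics of sets. Knudstorp (2025) uses tilings to prove that associative modal logics valid in $(\mathcal P(\mathbb N),\cup)$ are undecidable. Almeida and Knudstorp (2026) and Pawlowski (2026) prove that Medvedev's logic, the schematic fragment of inquisitive logic, is undecidable. As in their work, we let finiteness force periodicity.

Those logics have Boolean complement or unrestricted intuitionistic implication. Here $s\Rightarrow t$ can hold only if $s$ does not err, which severely limits the antecedents. Our guard $G$ accordingly makes only positive demands, and the matching of tiles is enforced by comparing the two sides of (1).

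Theorem 4 adapts the theorem of Trakhtenbrot (1950) on finite validity. Theorem 2 follows the method of Monk (1964), in which a non-standard algebra looks standard to any few generators. The underlying counting principle is that of Tseitin (1968), taken modulo a large prime.

## 6 Future Work

*A fixed number of letters.* The reduction in Theorem 1 uses more letters as the tile system grows. We do not know whether the liberal propositional laws in $k$ letters are decidable for each $k$. The case $k=2$ covers the translations of implication considered by Apt and Bezem.

*Fewer variables.* Theorems 3 and 4 leave open the strict laws with one or two quantified variables.

*A single calculus.* Theorem 3 combines equations with a truth table. We have not shown that one finite set of strict laws suffices for derivations in the sense of Definition 3.

## 7 Appendix

If closed terms name the values of a valuation $\gamma$, let $\mathrm{eq}(\gamma)$ be the conjunction of the equations that assign these values. At $\alpha$ it yields $\{\alpha\cup\gamma\}$ if $\alpha$ and $\gamma$ are compatible, and it fails otherwise.

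### 7.1 Proof of Theorem 1 and Corollary 1

Given a tile system $(D,H,V)$, take letters $a_i,b_i,h_i,v_i$ and $p^d_{ij}$, where $d\in D$. Subscripts of letters are read modulo 2. The answers of $a_i$ and $b_j$ will serve as columns and rows, and those of $h_i$ and $v_j$ give access to the next column and row.

Let $G$ be the product, over all $i$ and $j$, of

$$\begin{aligned}
&g\Rightarrow\mathbf 1\qquad\text{for } g\in\{a_i,b_i,h_i,v_i\}, &&\text{(G1)}\\
&h_ia_i\Rightarrow a_{i+1},\qquad v_jb_j\Rightarrow b_{j+1}, &&\text{(G2)}\\
&a_ib_j\Rightarrow\textstyle\sum_d p^d_{ij}. &&\text{(G3)}
\end{aligned}$$

Put $W=a_0b_0h_0h_1v_0v_1$ and

$$M=\sum_{i,j}\ \sum_{(d,e)\notin H}h_ia_ib_j\;!(p^d_{ij}\,p^e_{i+1,j})\ +\ \sum_{i,j}\ \sum_{(d,e)\notin V}v_ja_ib_j\;!(p^d_{ij}\,p^e_{i,j+1}).$$

Negations are nested at most two deep. We show that (1) is a law if there is no periodic tiling, and has a quantifier-free counterexample if there is one.

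**Suppose there is no periodic tiling.** We verify the hypothesis of Lemma 2. Take an instance in which $G$ holds at $\varepsilon$. By (G1) and (P1) the eight letters $a_i,b_i,h_i,v_i$ never err, so neither does $W$. Let $\tau\in[W]\varepsilon$.

The six letters of $W$ hold at $\tau$ by (P1). By (P2) each has an answer at $\varepsilon$ that is included in $\tau$. Fix such answers $\alpha_0$ of $a_0$, $\beta_0$ of $b_0$, $\eta_i$ of $h_i$ and $\nu_j$ of $v_j$. All valuations below are subsets of $\tau$, and so are compatible.

Suppose $\alpha_k\in[a_k]\varepsilon$ has been chosen. By Lemma 1(i), $\eta_k\cup\alpha_k\in[h_ka_k]\varepsilon$, so $a_{k+1}$ holds there by (G2). By (P2) there is

$$\alpha_{k+1}\in[a_{k+1}]\varepsilon\quad\text{with}\quad\alpha_{k+1}\subseteq\eta_k\cup\alpha_k. \tag{2}$$

Since $[a_0]\varepsilon$ is finite, two of the $\alpha_k$ with even subscripts coincide. Repeating the segment between them gives a periodic sequence that satisfies (2). In the same way we get a periodic sequence $\beta_l\in[b_l]\varepsilon$ with $\beta_{l+1}\subseteq\nu_l\cup\beta_l$. Let $m$ be a common even period.

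For $k,l\in\mathbb Z_m$, use (G3) to choose $f(k,l)=d$ such that $p^d_{kl}$ holds at $\alpha_k\cup\beta_l$. By assumption $f$ is not a tiling. Say $d=f(k,l)$ and $e=f(k+1,l)$ with $(d,e)\notin H$; the vertical case is symmetric.

The valuation $\gamma=\eta_k\cup\alpha_k\cup\beta_l$ is an answer of $h_ka_kb_l$ at $\varepsilon$. It includes $\alpha_k\cup\beta_l$ and, by (2), also $\alpha_{k+1}\cup\beta_l$. So $p^d_{kl}$ and $p^e_{k+1,l}$ both hold at $\gamma$. Hence $\gamma\in[M]\varepsilon$ and $\gamma\subseteq\tau$, as required.

**Suppose $f$ is a periodic tiling.** By doubling the period we may take $m$ even. Take distinct tokens $\mathsf a_k,\mathsf b_k$ for $k\in\mathbb Z_m$, and $\mathsf h_0,\mathsf h_1,\mathsf v_0,\mathsf v_1$. Call a set $F$ of tokens *saturated* if for all $k$

$$\mathsf a_k,\mathsf h_{k\bmod2}\in F\ \text{ implies }\ \mathsf a_{k+1}\in F,\qquad \mathsf b_k,\mathsf v_{k\bmod2}\in F\ \text{ implies }\ \mathsf b_{k+1}\in F .$$

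Introduce a variable $z_F$ for each saturated $F$. For a set $S$ of tokens, let $\langle S\rangle$ assign the value of $\mathsf c$ to exactly those $z_F$ with $S\not\subseteq F$. Then $\langle S\rangle\cup\langle S'\rangle=\langle S\cup S'\rangle$. Also, $\langle S'\rangle\subseteq\langle S\rangle$ iff $S'$ is contained in the least saturated superset of $S$.

With $k$ ranging over the elements of $\mathbb Z_m$ of parity $i$, and $l$ over those of parity $j$, put

$$a_i=\sum_k\mathrm{eq}\langle\mathsf a_k\rangle,\quad b_j=\sum_l\mathrm{eq}\langle\mathsf b_l\rangle,\quad h_i=\mathrm{eq}\langle\mathsf h_i\rangle,\quad v_j=\mathrm{eq}\langle\mathsf v_j\rangle,\quad p^d_{ij}=\sum_{f(k,l)=d}\mathrm{eq}\langle\mathsf a_k,\mathsf b_l\rangle .$$

None of these formulas ever errs, so (G1) holds at $\varepsilon$. Saturation gives (G2), and (G3) holds because $f$ is total. The formula $W$ has an answer, so the left side of (1) has one.

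The answers of $h_ia_ib_j$ at $\varepsilon$ are the valuations $\langle\mathsf h_i,\mathsf a_k,\mathsf b_l\rangle$. The least saturated superset of these three tokens adds only $\mathsf a_{k+1}$, since the next step would need the other token $\mathsf h$. So at such an answer $p^d_{ij}$ holds only for $d=f(k,l)$, and $p^e_{i+1,j}$ only for $e=f(k+1,l)$. This pair is in $H$. The vertical case is symmetric. Thus $M$ has no answer at $\varepsilon$, and neither has the right side of (1). This proves Theorem 1.

**The corollary.** Take a new letter $r$ and add the summand $GW(r\Rightarrow\mathbf 1)$ to both sides of (1). Call the new left side $s$ and the new right side $t$. They are classically equivalent, since $r\Rightarrow\mathbf 1$ is a tautology.

If there is no periodic tiling, then $s$ and $t$ always have the same outcomes at $\varepsilon$. Otherwise extend the instance above by taking $y=y$ for $r$, with $y$ new. Then $s$ has an answer, while $[t]\varepsilon=\{error\}$. ⊠

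### 7.2 Proof of Theorem 2

Take a prime $q>8^k$, and put $n=q+2$ and $[n]=\{1,\dots,n\}$.

**The law.** A *vertex of index* $i$ is a pair $(i,\ell)$ with $\ell:[n]\setminus\{i\}\to\mathbb Z_q$ and $\sum_j\ell(j)=1$. Take letters $a_i$, and $p_{ijc}$ for $i\ne j$ and $c\in\mathbb Z_q$. Put

$$G=\prod_i\Big(a_i\Rightarrow\sum_{(i,\ell)}\ \prod_{j\ne i}p_{ij\ell(j)}\Big),\qquad M=\sum_{i\ne j}\ \sum_{c+d\ne0}a_ia_j\;!(p_{ijc}\,p_{jid}),\qquad W=a_1\cdots a_n .$$

Suppose $G$ holds at $\varepsilon$ in some instance. Then the $a_i$ never err, and neither does $W$. Let $\tau\in[W]\varepsilon$. By (P1) and (P2) there are answers $\alpha_i\subseteq\tau$ of $a_i$ at $\varepsilon$. By $G$ there are vertices $(i,\ell_i)$ such that all $p_{ij\ell_i(j)}$ hold at $\alpha_i$.

The sum of all $\ell_i(j)$ is $n$, which is non-zero in $\mathbb Z_q$. So $\ell_i(j)+\ell_j(i)\ne0$ for some $i\ne j$, and then $\alpha_i\cup\alpha_j\in[M]\varepsilon$. By Lemma 2, (1) is a law.

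**A model that refutes it.** We now replace valuations by abstract *states*:

- a root $o$;
- the vertices;
- *edges* $(i,j,c)$ for $i\ne j$ and $c\in\mathbb Z_q$, where $(i,j,c)$ is identified with $(j,i,-c)$;
- a top $\top$.

Their index sets $\iota(x)$ are $\emptyset$, $\{i\}$, $\{i,j\}$ and $[n]$, respectively. For $x\ne o$ and $I\subseteq[n]$ define

$$x\cdot I=\begin{cases}x&\text{if } I\subseteq\iota(x),\\ (i,j,\ell(j))&\text{if }x=(i,\ell)\text{ and }I\setminus\{i\}=\{j\},\\ \top&\text{otherwise.}\end{cases}$$

Then $(x\cdot I)\cdot J=x\cdot(I\cup J)$. The states $x\cdot I$ are *above* $x$, and all states are above $o$. If $i\in\iota(y)$, then $y$ is above some vertex of index $i$.

The outcomes of $a_i$ at $o$ are all vertices of index $i$, and its only outcome at $x\ne o$ is $x\cdot\{i\}$. The letter $p_{ijc}$ yields $\{x\}$ if $x$ is above a vertex $(i,\ell)$ with $\ell(j)=c$, and yields $\{error\}$ otherwise. All other letters yield $\{x\}$. The liberal clauses of Definition 1 then define $[g]x$ for every propositional schema $g$.

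Here $G$ holds at $o$ and $[W]o=\{\top\}$. At the edge $(i,j,c_0)$, the letter $p_{ijc}$ holds only for $c=c_0$, and $p_{jid}$ only for $d=-c_0$. So $M$ has no answer at $o$. Hence $\top$ is an answer at $o$ of the left side of (1), but not of the right side.

**Runs in the model.** By distributivity, a schema $g$ is a sum of *words*. A word is a product of letters $a_i$ and *tests*, where a test is another letter, $\mathbf 1$, or a negation. Let $I(w)$ be the set of those $i$ for which $a_i$ is a factor of the word $w$. We need three facts.

- **(F1)** Holding, failing and not erring pass from a state to those above it. Nothing errs at $\top$.
- **(F2)** If $w$ has a successful run from $x\ne o$, then it has one from each $y$ above $x$, ending in $y\cdot I(w)$.
- **(F3)** Suppose $g$ does not err at $x$, and a word $w$ of $g$ has a successful run from some state. If $x\ne o$, then $x\cdot I(w)\in[g]x$. If $x=o$, then $[g]o$ contains $o$ when $I(w)=\emptyset$, and contains $u\cdot I(w)$ for every vertex $u$ with index in $I(w)$.

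We prove (F1) by induction on the nesting of negations, so that it is known for the tests in the words of $g$. The claims about holding and about $\top$ follow factor by factor.

Suppose $g$ does not err at $x$, and $y$ is above $x$. Any run from $y$ can be shadowed by a run from $x$ that stays below it; when the shadow leaves $o$, choose a vertex below the state reached by the original run. A test that holds in the original run cannot fail in the shadow, and does not err there, so it holds there. A test that errs in the original run would err in the shadow. Thus $g$ does not err at $y$, and an answer at $y$ gives an answer at $x$. This proves (F1).

(F2) follows from (F1) for tests. In (F3) the tests of $w$ hold at $\top$, so they fail nowhere. Hence every run of $w$ from $x$ succeeds, and these runs reach the stated outcomes.

**Almost consistent families.** Fix any schemata $g_1,\dots,g_k$. The *type* of an edge $e$ records, for each $g_r$, which of $e$, $\top$ and *error* lie in $[g_r]e$. There are at most $8^k<q$ types.

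*Claim.* For every vertex $u$ there are vertices $u^i=(i,\ell_i)$, $i\in[n]$, with $u$ among them, such that the edges $u^i\cdot\{j\}$ and $u^j\cdot\{i\}$ always have the same type, and are equal if $u\in\{u^i,u^j\}$.

Let $u=(i_0,\ell)$. Put $\ell_{i_0}=\ell$ and $\ell_j(i_0)=-\ell(j)$. Set aside an index $h\ne i_0$, and select $q-1$ pairs among the remaining $q$ indices.

For a selected pair $\{i,j\}$ there are $c\ne c'$ such that $(i,j,c)$ and $(i,j,c')$ have the same type. Put $\ell_j(i)=-c$, and let $\ell_i(j)$ be either $c$ or $c'$. On the other pairs among these $q$ indices put $0$. For each of these indices $j$, choose $\ell_j(h)$ so that $\ell_j$ sums to 1, and put $\ell_h(j)=-\ell_j(h)$.

The total of all entries is the sum of $c'-c$ over the pairs where $c'$ was chosen. The subset sums of $q-1$ non-zero elements cover $\mathbb Z_q$, because no non-empty proper subset of $\mathbb Z_q$ is invariant under a non-zero translation. So we can make the total equal to $n$. Then $\ell_h$ also sums to 1, which proves the claim. Fix such a family for each $u$.

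**Special valuations.** Give the vertices distinct codes of equal length, written with two named elements. For each $J\subseteq[n]$ with $|J|\le2$, take a tuple of variables $\bar z_J$. The *special* valuation $\langle u,I\rangle$ assigns the code of $u$ to those $\bar z_J$ with $I\not\subseteq J$. Then:

- $\langle u,\emptyset\rangle=\varepsilon$ and $\langle u,I\rangle\cup\langle u,I'\rangle=\langle u,I\cup I'\rangle$;
- $\langle u,I\rangle=\langle u,I'\rangle$ iff $I=I'$ or both sets have at least three elements;
- non-empty special valuations with different $u$ are incompatible.

The *readings* of $\langle u,I\rangle\ne\varepsilon$ are the states $u^i\cdot I$ for $i\in I$, and the reading of $\varepsilon$ is $o$. Two different readings of one valuation are edges of the same type. If $x$ reads $\langle u,J\rangle\ne\varepsilon$, then $x\cdot I$ reads $\langle u,J\cup I\rangle$. This is a bijection between the states above $x$ and the special extensions of $\langle u,J\rangle$.

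Call $\varepsilon$, and each $\langle u,I\rangle$ with $\iota(u)\subseteq I$, *central*. By the claim, a central valuation has just one reading. Every state reads some central valuation.

We say that a formula $\phi$ *mimics* a schema $g$ if the following hold.

- **(M1)** If $x$ reads $\gamma$, then $\phi$ errs at $\gamma$ iff $g$ errs at $x$.
- **(M2)** If $x$ reads $\langle u,J\rangle\ne\varepsilon$, then the answers of $\phi$ there are the $\langle u,J\cup I\rangle$ with $x\cdot I\in[g]x$.
- **(M3)** Each answer of $\phi$ at $\varepsilon$ is special and has a reading in $[g]o$. Each state in $[g]o$ reads a central answer of $\phi$ at $\varepsilon$.

The connectives preserve mimicking. This is clear for sums. For negation, (M1)–(M3) imply that $\phi$ and $g$ hold together and fail together. For products, apply the conditions to the two factors in turn, noting that a special extension of a non-empty central valuation is central.

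**Each $g\in\{g_1,\dots,g_k\}$ is mimicked.** Let $U$ be the set of special valuations at whose readings $g$ does not err. This does not depend on the choice of reading. By (F1), $U$ is closed under special extensions and contains every $\langle u,[n]\rangle$. For special $\gamma$ put

$$\chi=\;!\sum_{\delta\in U}\mathrm{eq}(\delta),\qquad \chi_\gamma=\;!\Big(\mathrm{eq}(\gamma)+\sum_{\delta\in U}\mathrm{eq}(\delta)\Big).$$

Among special valuations, $\chi$ holds on $U$, and $\chi_\gamma$ holds on $U$ and on the extensions of $\gamma$. At all others they err. Let

$$\phi=\chi\,\mathbf 0+\sum\chi_\gamma\;\mathrm{eq}\langle u,I(w)\rangle .$$

The sum ranges over the words $w$ of $g$, vertices $u$ and valuations $\gamma=\langle u,J\rangle$ such that $w$ has a successful run from a reading of $\gamma$. For $\gamma=\varepsilon$ we require that this run stays at $o$ or passes through $u$.

Among special valuations, $\phi$ errs exactly outside $U$, which gives (M1). Every answer required by (M2) and (M3) is supplied by the summand for the corresponding run. It remains to exclude other answers.

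Suppose the summand for $(w,u,\gamma)$ succeeds at a special $\gamma'$, and put $I=I(w)$. If $\gamma'=\varepsilon$, we need a reading of $\langle u,I\rangle$ in $[g]o$. Otherwise we need $x'\cdot I\in[g]x'$ for the readings $x'$ of $\gamma'$. By the definition of types, one reading suffices. There are three cases.

1. If $\gamma'\in U$, apply (F3).
2. If $\varepsilon\ne\gamma\subseteq\gamma'$, then some reading of $\gamma'$ is above the start of the given run. Apply (F2).
3. Let $\gamma=\varepsilon$. If $\gamma'=\varepsilon$, use the given run. If $I=\emptyset$, use (F1). Otherwise $\gamma'=\langle u,J'\rangle$ by compatibility, and the first factor of $w$ of the form $a_i$ has $\iota(u)=\{i\}$. The tests before it hold at $o$, and so at $x'$. The letter $a_i$ leads from $x'$ to a reading of the central valuation $\langle u,J'\cup\{i\}\rangle$. This reading is above $u$, so (F2) applies to the rest of $w$.

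**Conclusion.** Let $s\sim t$ be a law with at most $k$ letters, and substitute $g_1,\dots,g_k$ for them. Substituting the mimicking formulas instead gives instances that mimic the two resulting schemata.

These instances have the same answers, and fail together, at every special $\gamma$. Indeed, replacing the variables of $\gamma$ by names of their values gives another instance, which behaves at $\varepsilon$ as the first does at $\gamma$. If the law is strong, the instances also err together.

By (M1)–(M3) the two schemata agree in the same respects at every state. At $o$, this uses that the states in $[g]o$ are exactly the readings of the central answers.

Agreement on answers and failure is preserved by sums and by multiplication on the left. Under a negation it becomes equality of outcomes, which every context preserves. So each step of a derivation preserves the answers at $o$, and (1) has no derivation. ⊠

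### 7.3 Proof of Theorem 3

Let $E$ be the sentence $\exists y\,(y=y)$, which always yields $\{error\}$. We show that (i) characterizes equality of answers and that (ii) characterizes simultaneous failure.

**Soundness of the calculus.** Read $s=t$ as "the same answers at every valuation, in every instance". The rules and (A1) are immediate, and (A2) follows from (P1).

By locality, a formula that is closed at $\alpha$ has outcomes only among $\alpha$ and *error*, and behaves in the same way at all extensions of $\alpha$. This gives (A3) and (A4).

For (A5), note that the sides of an equation have answers only where all its constituents are closed. For closed $s$ and $t$, the product $st$ is free of errors iff $s$ fails or neither factor errs. It fails iff $s$ fails, or $s$ does not err and $t$ fails. The other entries are read off Definition 1.

**Normal words.** The *symbols* of a letter $a$ are $a$ and the three *tests* $\mathsf Ca$, $\mathsf Na$, $\neg a$. By (A1), (A5) and induction on $s$, each of $s,\mathsf Cs,\mathsf Ns,\neg s$ is provably a sum of words in symbols.

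A *block* for $a$ is $\mathsf Ca$ followed by symbols of $a$. By (A3), $\mathsf Ca\;z\le\mathsf Ca$ for each such symbol $z$. Together with (A4), this shows that a block is $\le\mathbf 1$ and is $\le$ each of its symbols.

For a test $z$ of $a$ we have $z\le zz\le\mathsf Ca\;z\le z$. So we may insert $\mathsf Ca$ before the first test of $a$ in a word, and then use (A4) to collect all later symbols of $a$ into one block. We can further arrange the following.

- **(N1)** If $a$ occurs before its block, then the block contains $a$. This uses (A2) and (A3).
- **(N2)** If the block contains $\mathsf Na$, then it contains $a$ or $\neg a$. For this, split the word by the last equation of (A3).
- **(N3)** The block does not contain both $a$ and $\neg a$. Otherwise the word equals $\mathbf 0$ by (A4) and (A2).

So every schema is provably, and computably, a sum of *normal words*

$$u=w_0\,a_1\,w_1\cdots a_m\,w_m .$$

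Here the $a_i$ are letters, not necessarily distinct, and the $w_j$ are products of blocks. A letter has at most one block, does not occur after it, and satisfies (N1)–(N3).

**The instance belonging to $u$.** Let $\alpha_j$ give the value of $\mathsf c$ to $y_1,\dots,y_j$. Let $K_0=\mathbf 1$, and let $K_j$ be $y_j=y_j$ for $1\le j\le m+1$. For a letter $a$, let $j(a)=j$ if its block lies in $w_j$, and $j(a)=m+1$ if it has none. Instantiate $a$ by the sum of

- $\mathbf 0\,K_{j(a)}$;
- $K_{i-1}\wedge y_i=\mathsf c$, for each $i$ with $a_i=a$;
- $K_{j(a)}$, if $a$ has a block containing $a$;
- $E$, unless $a$ has a block containing $\mathsf Na$ or $\neg a$.

Then $a$ is $\alpha_j$-closed iff $j\ge j(a)$. By construction, (N1) and (N3), every block of $w_j$ holds at $\alpha_j$. So $\alpha_m\in[u]\varepsilon$.

Suppose a symbol $z$ of $a$ holds at $\alpha_j$, where $j\le m$. We claim that $z$ is provably $\ge$ one of $a_1,\dots,a_j$ or one of the blocks in $w_0,\dots,w_j$.

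If $z=a$, this is read off the summands. If $z$ is a test, then $j(a)\le j$, so the block of $a$ is available. This settles $\mathsf Ca$. If $\mathsf Na$ holds, then $E$ is absent, so the block contains $\mathsf Na$ or $\neg a$, and $\neg a\le\mathsf Na$. If $\neg a$ holds, then in addition the block does not contain $a$, so it contains $\neg a$ by (N2).

**Completeness of the calculus.** Let $s$ and $t$ have the same answers at $\varepsilon$ in all instances, and let $u$ be a normal word of $s$. In the instance belonging to $u$, some word $v$ of $t$ has the answer $\alpha_m$.

An answer of a symbol at $\alpha_j$ is $\alpha_j$ or $\alpha_{j+1}$, and only the letter $a_{j+1}$ gives the latter. Hence $v=v_0a_1v_1\cdots a_mv_m$, where all symbols of $v_j$ hold at $\alpha_j$.

By (A2) we may insert after $w_j$ a copy of any earlier letter or block of $u$. By the claim, we can thus insert the symbols of each $v_j$, moving upward in $\le$. Then we delete the original blocks, which are $\le\mathbf 1$. This proves $u\le v$. So $s\le t$, and by symmetry $s=t$.

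The argument used only the finitely many instances that belong to the normal words of $s$ and $t$. Their evaluation does not depend on the interpretation, and running them decides (i).

**Failure.** Fix an instance. Let $\nu_\gamma$ assign to each letter the triple that says whether it is closed, holds and errs at $\gamma$. We show by induction on $s$:

(a) the bits $c$ and $h$ of $\nu_\gamma(s)$ say whether $s$ is closed and holds at $\gamma$;

(b) $s$ errs at $\alpha$ iff $\nu_\gamma(s)$ has $e=1$ for some $\gamma\supseteq\alpha$.

For letters, (b) is (P1). The cases of $\mathbf 1$ and sums are immediate, as is (a) for products.

For (b) in the case $st$, we may assume that $s$ does not err at $\alpha$. By (P1) and (P2), the extensions of $\alpha$ at which $s$ holds are then exactly the extensions of its answers at $\alpha$. Now apply the hypothesis to $t$.

Consider $\neg s$ at $\gamma$. If $s$ is not $\gamma$-closed, the table gives the correct triple $(0,0,1)$. If it is, then by locality the triples of its letters are constant above $\gamma$. So all three bits of $\nu_\gamma(s)$ are correct by the hypothesis, and hence so are those of $\nu_\gamma(\neg s)$. Then (b) follows from (P1).

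By (a), (b), (P1) and (P2), $s$ fails at $\varepsilon$ iff it vanishes under every $\nu_\gamma$. So (ii) implies that $s$ and $t$ fail together.

Conversely, realize a triple $(c,h,e)$ by the sum of $\mathbf 1$ if $h=1$, of $E$ if $e=1$, and of $\mathbf 0\wedge y=y$ if $c=0$. In such an instance no variable ever gets a value, and the table computes the outcomes at $\varepsilon$ exactly. So simultaneous failure implies (ii). ⊠

### 7.4 Proof of Theorem 4

Write $\forall x{:}a.\,s$ for $\neg\exists x\,(a\,\neg s)$, and $\exists x{:}a.\,s$ for $\exists x\,(a\;!s)$. Given $(D,H,V)$, take letters $a,b,h,v$, and $p_d,q_d,r_d$ for $d\in D$. Let $\Theta$ be the product of

$$\begin{aligned}
&\mathsf C\Big(\exists x\,a\ \ \exists y\,b\ \ \exists z\,(hv)\ \textstyle\prod_d(\exists x\exists y\,p_d\ \ \exists z\exists y\,q_d\ \ \exists x\exists z\,r_d)\Big),\\
&\exists x\,a,\qquad\exists y\,b,\qquad\forall x{:}a.\,\forall y{:}b.\,\textstyle\sum_dp_d,\\
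&\forall x{:}a.\,\exists z{:}h.\,\forall y{:}b.\,\textstyle\prod_d(p_d\Rightarrow q_d),\qquad \forall z{:}h.\,\exists x{:}a.\,\forall y{:}b.\,\prod_{(d,e)\notin H}\neg(q_d\,p_e),\\
&\forall y{:}b.\,\exists z{:}v.\,\forall x{:}a.\,\textstyle\prod_d(p_d\Rightarrow r_d),\qquad \forall z{:}v.\,\exists y{:}b.\,\forall x{:}a.\,\prod_{(d,e)\notin V}\neg(r_d\,p_e).
\end{aligned}$$

The pair $\Theta\sim\Theta\,\mathbf 0$ is a law iff no instance of $\Theta$ has an answer at $\varepsilon$. We show that some instance has one iff there is a periodic tiling.

Suppose an instance has an answer. By the first line, each letter has its free variables among those quantified in front of it there. So all factors of $\Theta$ are sentences, and all hold at $\varepsilon$. The sets $A$ and $B$ of answers of $a$ and $b$ at $\varepsilon$ are finite and non-empty.

Let $\gamma$ be undefined on $x$. By locality, if $\forall x{:}a.\,s$ holds at $\gamma$, then $s$ holds at $\gamma\cup\alpha$ for every $\alpha\in A$. If $\exists x{:}a.\,s$ holds at $\gamma$, then this is so for some $\alpha\in A$. The same applies to the other quantifiers.

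The third line, with locality, therefore gives each $\alpha\in A$ a successor $\alpha'\in A$ with the following property. For all $\beta\in B$, if $p_d$ holds at $\alpha\cup\beta$ and $p_e$ holds at $\alpha'\cup\beta$, then $(d,e)\in H$. The fourth line gives successors in $B$ with the corresponding property for $V$.

Both successor maps have cycles. Enumerate one of each as $(\alpha_k)$ and $(\beta_l)$, with a common period $m$. By the second line we can choose $f(k,l)=d$ such that $p_d$ holds at $\alpha_k\cup\beta_l$. Then $f$ is a periodic tiling.

Conversely, let $f$ be a tiling of period $m$. Take closed terms $\underline k$, for $k\in\mathbb Z_m$, with distinct values. Put

$$a=\sum_k(x=\underline k),\qquad b=\sum_k(y=\underline k),\qquad h=v=\sum_k(z=\underline k),\qquad p_d=\sum_{f(k,l)=d}(x=\underline k\wedge y=\underline l).$$

Let $q_d$ be $p_d$ with $z$ for $x$, and let $r_d$ be $p_d$ with $z$ for $y$. No atom of this instance errs, and every negated formula is closed when it is reached. So the evaluation follows the classical truth conditions, with the quantifiers ranging over the $m$ chosen elements.

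All factors of $\Theta$ are true. In the third line, take $z=\underline k$ when $x=\underline k$, and $x=\underline{k+1}$ when $z=\underline k$. The fourth line is symmetric. Hence $\Theta$ holds at $\varepsilon$. ⊠
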